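# A SHORT PROOF OF THE FALSE-STOP AND DELAY BOUNDS OF LOOPSTOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LoopStop ends an agentic AI loop once a cumulative sum of scores, computed without access to the true quality, reaches a threshold. Its main theorem bounds the probability of stopping while the edits still share a direction, and the delay after they no longer do. The original proof uses five lemmas, one of which is Hoeffding's inequality. In this paper, we prove the theorem from one elementary inequality and one recursion. The key observation is that the algorithm's largest reference value lies above the midpoint of the range of its statistic. Centering at that midpoint gives the required exponential moment, with the same constant, in one line and without Hoeffding's lemma. A single use of Markov's inequality then bounds the false-stop probability, and the delay bound holds on every path. The proof covers the original theorem and its later extension to dependent statistics, and it lowers the factor $n^2$ for a window of $n$ rounds to $n$.

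## 1 INTRODUCTION

An agent that repeatedly revises a file or a parameter vector has to decide when to stop, usually without seeing whether its revisions help. LoopStop (Anonymous, 2026) makes this decision from the edits. It measures how strongly the recent edits agree, turns that measurement into a score, and adds the scores by the cumulative sum rule of Page (1954).

The guarantee for the algorithm is Theorem 3 of that paper, which we take as its main theorem. Part (i) bounds the probability of a false stop under independent statistics, and part (ii) bounds the delay. A later version (Wang & Woisetschläger, 2026) extends part (i) to dependent statistics and to windows with unchanged rounds. Both versions introduce a second cumulative sum, express it as a maximum over blocks of rounds, and bound the blocks. The original proof does so with Hoeffding's inequality, which controls every exponential moment of every bounded variable. The theorem concerns one exponent and a particular reference value, which raises a question:

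> *Does the guarantee of LoopStop follow, with its exact constant, without a concentration inequality?*

We show that it does, in two steps.

**A direct bound for a single change (Lemma 1).** The statistic lies in $[0,B]$, and the largest reference value is $(B+1)/2$. Because this value exceeds $B/2$, the one exponential moment that is needed follows from convexity and $\tanh x\le x\le\sinh x$.

**A short proof of the full guarantee (Theorem 1).** We track one quantity whose mean grows by at most 1 per round and which a false stop forces to be large. Markov's inequality gives both versions of part (i), each improved by a factor $n$. Part (ii) needs no probability.

**Related work.** The quantity that we track is the statistic of Shiryaev (1963) and Roberts (1966), whose use for bounding false alarms is classical (Pollak, 1987; Shin et al., 2024). The statement of Lemma 1 also follows from the lemma of Hoeffding (1963), so our contribution is its direct proof and the resulting argument for the theorem. The pathwise form of part (ii) is remarked on by Wang & Woisetschläger (2026) after their Theorem 3, although the proof that they outline uses a potential. Appendix A discusses these works further.

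## 2 WHAT LOOPSTOP COMPUTES

Fix a memory $\tau>1$ and a tolerated delay $D>0$, write $x^+=\max\{x,0\}$, and let

$$\lambda=\frac{\tau-1}{\tau+1},\qquad B=\tau,\qquad \kappa=\frac{\tau+1}{2},\qquad \rho=\frac{\tau}{2},\qquad \kappa(p)=\min\{\kappa,\ 1+\rho(p-1)\}.$$

The threshold is $\Lambda^*=D(\kappa-1)-\kappa$. We take $\Lambda^*>0$, since otherwise the rule stops at once and the guarantee is trivial.

**The statistic.** Each round has an update vector, and the round is a *change* if that vector is non-zero. Let $k_t$ count the changes up to round $t$. If round $t$ makes the $k$-th change, and $u^{(1)},\dots,u^{(k)}$ are the updates of the changes so far, its *normalized coherence* is

$$y_t=\tau\cdot\frac{1-\lambda^k}{1+\lambda^k}\cdot\frac{\big\|\sum_{i=1}^k g_iu^{(i)}\big\|^2}{\sum_{i=1}^k g_i\|u^{(i)}\|^2},\qquad g_i=\frac{\lambda^{k-i}}{\sum_{j=1}^k\lambda^{k-j}}.$$

The ratio of squared norms is at most 1 by convexity, so $0\le y_t\le B$. We index the statistic by rounds and put $y_t=1$ on an unchanged round. The *smoothed statistic* starts at 1 and follows

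$$\bar y_t=\lambda\bar y_{t-1}+(1-\lambda)y_t,\tag{1}$$

except that an unchanged round with $k_t<\tau$ leaves it as it is. The *peak* $y_t^*$ is the largest of 1 and the values $\bar y_j$ with $j\le t$ and $k_j\ge\tau$. Round $t$ is *past the warm-up* if $k_t\ge\tau$.

**The rule.** The sum $\Lambda$ starts at zero, and a change with $k_t\le\tau$ resets it to zero. On every other round,

$$\Lambda_t=(\Lambda_{t-1}+X_t)^+,\qquad X_t=\begin{cases}\kappa(y_t^*)-y_t&\text{a change with }k_t>\tau,\\ \kappa-\min\{\bar y_t,\kappa\}&\text{no change and }k_t\ge\tau,\\ 1/(2\max\{G_t,D\})&\text{no change and }k_t<\tau,\end{cases}\tag{2}$$

where $G_t$ is the longest gap between changes so far. LoopStop stops at the first round with $\Lambda_t\ge\Lambda^*$. All quantities are defined along the trajectory that the loop would follow if left running. By (2), a change scores at most $\kappa-y_t$, and an unchanged round has a non-negative score.

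## 3 THE GUARANTEE

The two results below are proved in full in Appendix B.

### 3.1 The Exponential Moment of a Single Change

**Lemma 1** (a reference value above the midpoint)**.** *Let $B>0$, $\kappa\ge B/2$, $\delta>0$ and $\theta=8\delta/B^2$. If $0\le y\le B$ and $\mathbb E[y]\ge\kappa+\delta$, then*

$$\mathbb E\big[e^{\theta(\kappa-y)}\big]\le1.$$

*The same holds with both means conditioned on a $\sigma$-field, on the event where the hypothesis holds.*

The proof centers $y$ at the midpoint of its range instead of at its mean, and bounds the exponential by its chord. The mean then exceeds the midpoint by at least two non-negative amounts, $\delta$ and $\kappa-B/2$. The first pays for the gap between the chord and the exponential at the midpoint. The second pays for moving the center from $B/2$ back to $\kappa$.

### 3.2 The False Stop and the Delay

Let $\mathcal J=\{t_0+1,\dots,t_0+n\}$ be a window of rounds. A *past* is an increasing sequence of $\sigma$-fields $(\mathcal F_t)_{t\in\mathcal J}$ such that $\mathcal F_t$ determines whether round $t$ is a change, as well as $y_j$ for every earlier $j\in\mathcal J$. Let $\Gamma$ denote the total score of the unchanged rounds in $\mathcal J$.

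**Theorem 1** (a false stop is unlikely and the delay is bounded on every path)**.**

*(i) Let $\delta>0$ and $0\le\gamma<\Lambda^*$. Suppose that $\mathbb E[y_t\mid\mathcal F_t]\ge\kappa+\delta$ whenever a round $t\in\mathcal J$ is a change. Then*

$$\mathbb P\Big(\Lambda_{t_0}=0,\ \ \Gamma\le\gamma,\ \ \max_{t\in\mathcal J}\Lambda_t\ge\Lambda^*\ \Big|\ \mathcal F_{t_0+1}\Big)\le n\exp\Big(-\frac{8(\Lambda^*-\gamma)\delta}{B^2}\Big).$$

*(ii) Let $p>1$, and let the loop still be running after a round $t_1$ past the warm-up with $y^*_{t_1}\ge p$ and $\bar y_{t_1}\le1$. If every later change has $y_t\le1$, then the number of further rounds until the stop is at most*

$$\Big\lceil\frac{\Lambda^*}{\kappa(p)-1}\Big\rceil<\frac{\Lambda^*+\kappa}{\kappa(p)-1}.$$

The proof of part (i) uses a quantity that gains 1 at each round and is then multiplied by $e^{\theta(\kappa-y_t)}$ if the round is a change. Intuitively, it is the wealth of a gambler who receives one unit per round and stakes everything on a bet that Lemma 1 shows to be at best fair. The added unit absorbs both the floor at zero and the resets. A false stop requires a wealth of $e^{\theta(\Lambda^*-\gamma)}$, whereas the gambler has received at most $n$ units. In part (ii), every round scores at least $\kappa(p)-1$.

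**The original theorem follows.** Theorem 3(i) of Anonymous (2026) assumes that $\Lambda_{t_0}=0$ and that the window consists of $n$ changes with independent statistics, each of mean at least $\kappa+\delta$. Its bound is $n^2\exp(-8\Lambda^*\delta/B^2)$. Take $\gamma=0$ and let $\mathcal F_t$ be generated by the earlier statistics of the window. Then $\Gamma=0$ and $\mathbb E[y_t\mid\mathcal F_t]=\mathbb E[y_t]$, so Theorem 1(i) gives that bound with $n$ in place of $n^2$. Theorem 3(ii) bounds the expected delay by $(\Lambda^*+\kappa)/(\kappa(p)-1)$, which follows from Theorem 1(ii) by taking the mean.

**The later version follows.** Theorem 3(i) of Wang & Woisetschläger (2026) lets $\mathcal F_t$ hold all earlier observations and assumes the conditional mean bound above. It works on the event $\{\Lambda_{t_0}=0,\ k_{t_0}\ge\tau\}\in\mathcal F_{t_0+1}$, on which its remaining hypothesis says that $\Gamma\le\gamma$. Its bound is that of Theorem 1(i) with $n^2$ in place of $n$. Its part (ii) is the same as the original.

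## 4 COMPARISON OF THE PROOFS

**One lemma replaces five.** Table 1 matches the steps of Appendix C.3 of Anonymous (2026) with ours. For the later version, our comparison rests on the outline that follows its Theorem 3, which retains the second sum, the block sums and the potential.

Table 1: How each proof handles each step.

| Step | Original proof | This proof |
|---|---|---|
| Adaptive reference value and floor at zero | Two inductions, for a second sum and for its block form (Lemmas C.3.1 and C.3.2) | One induction |
| Exponential moment | Chord, logarithm, two derivatives and Taylor's theorem (Lemma C.3.3) | Chord and the line (3) |
| Exponent | Optimized for each block length, after which the length is eliminated | Fixed in advance |
| Combining the rounds | Union bound over blocks, with factor $n^2$ | Markov's inequality once, with factor $n$ |
| Delay | Stopped sum and potential (Lemmas C.3.4 and C.3.5) | A lower bound on each score |

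The original delay argument also yields a bound under weaker hypotheses than those of the theorem. Appendix C recovers that bound, so nothing is lost.

**Standard tools do not give the same saving.** One can shorten the original proof by combining a known false-alarm bound with Hoeffding's lemma, but the constant 8 then still rests on the analysis of the logarithmic moment function inside that lemma. The easy symmetric form of the lemma, based on $\cosh x\le e^{x^2/2}$, loses the constant. At $\mathbb E[y]=\kappa+\delta$ it uses $|y-\mathbb E[y]|\le\kappa+\delta$ and gives only the exponent $2\delta/(\kappa+\delta)^2<8\delta/B^2$. Lemma 1 is as short as the symmetric form and keeps the constant.

## 5 CONCLUSION

We have proved the guarantee of LoopStop from a chord bound and one recursion, with no independence assumption and with a smaller false-stop bound. A limitation is that the proof of Lemma 1 needs $\kappa\ge B/2$. This holds for LoopStop at every memory, but a variant with a lower cap on its reference value would need another argument, such as Hoeffding's lemma.

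## A EXTENDED RELATED WORK

**False alarms of cumulative sums.** Fixing an exponent at which a single step has exponential moment at most 1 is the standard device of ruin and queueing theory (Kingman, 1964). Pollak (1987) uses the linear growth of the mean of the Shiryaev–Roberts statistic, and Shin et al. (2024) extend that argument to dependent factors with conditional mean at most 1. Holding a process constant once it crosses a level, as (4) does, is the usual way to prove a maximal inequality. For independent and identically distributed steps, Baron & Malov (2025, Theorem 4.1) obtain a bound linear in the window length from Doob's inequality and a compensator. These arguments take the exponential moment as an input, which is the step that Lemma 1 supplies. For bounded observations, Liang & Veeravalli (2021, Lemma III.2) instead sum Bernstein's inequality over block lengths.

**Exponential moments of bounded variables.** The chord bound appears in Hoeffding (1963), and its hyperbolic form is familiar from the proof of the inequality of Azuma (1967). It is also known that the position of the mean relative to the midpoint matters (Hoeffding, 1963; Kearns & Saul, 1998; Hertz, 2020). Those works use the position to sharpen the constant, whereas we use it to shorten the proof.

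## B PROOFS OF THE RESULTS IN THE MAIN TEXT

### B.1 Proof of Lemma 1

Let $s=4\delta/B$, $b=2\kappa/B-1\ge0$ and $v=2y/B-1\in[-1,1]$. Then $\theta(\kappa-y)=bs-sv$ and $\mathbb E[v]\ge s/2+b$. Convexity gives $e^{-sv}\le\cosh s-v\sinh s$. Since $\cosh s-1=\tanh(s/2)\sinh s\le(s/2)\sinh s$ and $\sinh s\ge s$,

$$\mathbb E[e^{-sv}]\ \le\ \cosh s-\frac s2\sinh s-b\sinh s\ \le\ 1-bs\ \le\ e^{-bs}.\tag{3}$$

Multiplying by $e^{bs}$ gives the claim. The chord bound holds pointwise, so the same steps apply to conditional means. □

### B.2 Proof of Theorem 1

**Part (i).** Number the rounds so that $t_0=0$. Let $\theta=8\delta/B^2$ and $H=e^{\theta(\Lambda^*-\gamma)}>1$. Put $L_t=e^{\theta(\kappa-y_t)}$ on a change and $L_t=1$ otherwise. Since $\kappa=(B+1)/2$, Lemma 1 gives $\mathbb E[L_t\mid\mathcal F_t]\le1$. Define

$$R_0=0,\qquad R_t=\begin{cases}(1+R_{t-1})L_t&R_{t-1}<H,\\ R_{t-1}&R_{t-1}\ge H.\end{cases}\tag{4}$$

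The past $\mathcal F_t$ determines $R_{t-1}$, so $\mathbb E[R_t\mid\mathcal F_t]\le1+R_{t-1}$. Hence $\mathbb E[R_n\mid\mathcal F_1]\le n$, and Markov's inequality gives $\mathbb P(R_n\ge H\mid\mathcal F_1)\le n/H$, which is the stated bound.

It remains to show that a path with $\Lambda_0=0$, $\Gamma\le\gamma$ and $R_n<H$ stays below the threshold. On such a path every $R_t$ is below $H$, so the first case of (4) always applies. Let $\Gamma_t\in[0,\gamma]$ be the total score of the unchanged rounds among $1,\dots,t$. We claim that

$$e^{\theta(\Lambda_t-\Gamma_t)}\le\max\{1,R_t\}\qquad(0\le t\le n).\tag{5}$$

This is immediate when $\Lambda_t=0$, which includes $t=0$. Otherwise $\Lambda_t=\Lambda_{t-1}+X_t$, so $\Lambda_t-\Gamma_t$ grows by at most $\kappa-y_t$ on a change and stays fixed on an unchanged round. By induction,

$$e^{\theta(\Lambda_t-\Gamma_t)}\le\max\{1,R_{t-1}\}\,L_t\le R_t,$$

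which proves (5). Its right side is below $H$, so $\Lambda_t<\Lambda^*-\gamma+\Gamma_t\le\Lambda^*$.

**Part (ii).** Every round $t>t_1$ has $y_t\le1$, so (1) keeps $\bar y_t\le1$. The peak never decreases, so $\kappa(y_t^*)\ge\kappa(p)$. By (2), a change then scores at least $\kappa(p)-1>0$, and an unchanged round scores at least $\kappa-1\ge\kappa(p)-1$. No reset occurs after $t_1$, so $\Lambda_{t_1+j}\ge j(\kappa(p)-1)$, which is at least $\Lambda^*$ at $j=\lceil\Lambda^*/(\kappa(p)-1)\rceil$. The last inequality of the theorem follows from $\lceil x\rceil<x+1$ and $\kappa(p)-1<\kappa$. □

## C SUPPORTING RESULTS

Appendix C.3 of Anonymous (2026) proves the following extension of the delay bound, which Theorem 1 does not use. Our proof keeps the idea of that appendix, including the argument of Wald (1944), but sums (1) directly instead of forming a potential. Here the past of a round holds all earlier observations and whether that round is a change.

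**Proposition C.1** (the delay when the statistic is small only on average)**.** *Let $p>1$, $\varepsilon\ge0$ and $a=\kappa(p)-1>\lambda\varepsilon$. Let the loop still be running after a round $t_1$ past the warm-up with $y^*_{t_1}\ge p$. Suppose that every later change has $\mathbb E[y_t\mid\mathcal F_t]\le1$ and $\mathbb E[(y_t-1)^+\mid\mathcal F_t]\le\varepsilon$. Given the observations up to $t_1$, the number $N$ of further rounds until the stop satisfies*

$$\mathbb E[N]\le\frac{\Lambda^*+\kappa+\lambda(\bar y_{t_1}-1)^+/(1-\lambda)}{a-\lambda\varepsilon}.$$

*Proof.* Number the rounds so that $t_1=0$. Let $v_t=y_t-1$, which is zero on an unchanged round, and let $e_t=(\bar y_t-1)^+$. A change scores at least $a-v_t$, and an unchanged round scores at least $\kappa-\bar y_t\ge a-\lambda e_{t-1}$. Together with (1), this gives on every round

$$X_t\ge a-v_t-\lambda e_{t-1},\qquad e_t\le\lambda e_{t-1}+(1-\lambda)v_t^+.$$

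Let $m=\min\{N,n\}$ with $n\ge1$. Summing the second inequality and using $e_m\ge0$ gives $\sum_{t=1}^m e_{t-1}\le e_0/(1-\lambda)+\sum_{t=1}^m v_t^+$. Since $\Lambda_{m-1}<\Lambda^*$ and $X_m\le\kappa$,

$$\Lambda^*+\kappa\ \ge\ \Lambda_m\ \ge\ \sum_{t=1}^mX_t\ \ge\ \sum_{t=1}^n\mathbf 1[N\ge t]\,(a-v_t-\lambda v_t^+)-\frac{\lambda e_0}{1-\lambda}.$$

The event $\{N\ge t\}$ lies in $\mathcal F_t$, and $\mathbb E[a-v_t-\lambda v_t^+\mid\mathcal F_t]\ge a-\lambda\varepsilon$. The last sum therefore has mean at least $(a-\lambda\varepsilon)\,\mathbb E[\min\{N,n\}]$. Rearranging and letting $n\to\infty$ gives the claim by monotone convergence. □
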